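# Oracle Rates for Large Covariance Matrix Estimation at Every Moment Order and Confidence Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—We estimate a $d\times d$ covariance matrix with $s$ nonzero entries from $n$ samples whose coordinates have a bounded moment of order $p$. For $p>4$ and sufficiently large nonzero entries, a penalized Huber estimator is known to reach the oracle Frobenius rate $\sqrt{s/n}$, with a bound that grows in inverse proportion to the failure probability. We determine the minimax error for every $p>2$, up to constants depending only on $p$, jointly in the confidence level, the minimal signal strength and the spectral norm. A single convex program attains it. When the spectrum is bounded, two effects appear that entrywise analyses miss. For $p>4$, the rate $\sqrt{s/n}$ holds with failure probability $\exp\{-(s/d)^{(p-4)/(p-2)}\}$, and no stronger signal is needed. For $p<4$, the squared oracle rate is the smaller of $sn^{-2+4/p}$ and $d\{s/(dn)\}^{p/2-1}$.**

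***Index Terms*—Covariance estimation, sparsity, heavy tails, oracle rate, minimax lower bounds.**

## I. Introduction

Covariance matrices are the input to principal component analysis, portfolio selection and array processing. When the dimension $d$ is large relative to the sample size $n$, they can be estimated accurately only under structural assumptions, and sparsity is among the most common.

For light-tailed data, thresholding estimates a matrix with $s$ nonzero entries at the Frobenius rate $\sqrt{s\log d/n}$ [1], [2]. Penalized versions are positive definite [3], [4], and non-convex penalties reduce the shrinkage bias [5]. If the nonzero entries are large enough, such penalties attain the oracle rate $\sqrt{s/n}$ of an estimator that knows the support [6].

Heavy tails are usually handled one entry at a time [7], [8]. With moments of order $p\in(2,4]$, the pilot estimators of Avella-Medina et al. [7] have entrywise error $(\log d/n)^{1-2/p}$. After thresholding, this gives a squared Frobenius error of order $s(\log d/n)^{2-4/p}$. Spectral-norm guarantees for unstructured matrices are also available [9], [10], [11], but they assume moment bounds in every direction.

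The closest work is that of Yu [12, Theorem 13], which extends the oracle rate to heavy tails. It assumes coordinate moments of order $4(1+\gamma)$, a sample size $n\gtrsim(\log d)^{1+1/(2\gamma)}$, and nonzero entries of size at least a multiple of $\sqrt{\log d/n}$. A multistage Huber estimator then has error $O(\beta\sqrt{s/n})$ with probability at least $1-2/\beta-2/d-d^2e^{-n/12}$. This leaves open how high the confidence can be at the oracle rate, and what the oracle rate becomes below four moments.

This paper answers both questions. Normalize the $p$-th moments to one, and let $M$ bound the spectral norm of the covariance matrix. The value $M=d$ is always valid, while bounded $M$ is a customary assumption (see, e.g., [5]). Put $L=\log(ed^2/s)$ and $\kappa=\min\{1,Md/s\}$.

1. For $p\ge4$ and nonzero entries of size at least a multiple of $\sqrt{L/n}$, the squared error is at most of order
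$$\frac sn\Big\{1+t\,\kappa^{(p-4)/(p-2)}\Big\}$$
with probability $1-e^{-t}$. With $M=d$ this implies the rates of [12] under weaker conditions. With bounded $M$ and $p>4$, the oracle rate holds with a failure probability that is exponentially small in a power of $s/d$.

2. For $2<p<4$, the squared oracle rate at fixed confidence is
$$\min\Big\{sn^{-2+4/p},\ Md\Big(\frac{s}{Mdn}\Big)^{p/2-1}\Big\}.$$
For example, let $p=3$, $M=1$ and $s/d=n^{2/3}$. The squared error per row is of order $n^{-1/6}$, whereas the entrywise bound does not tend to zero.

3. We prove matching lower bounds in all parameters, including the signal strength. In the Gaussian sequence model, the risk drops abruptly once the signal crosses a threshold [13]. Below four moments it can instead decrease as a power of the signal strength.

The gains have a common source. An event of probability $q$ contributes to the covariance a positive semidefinite matrix with entries at most $q^{1-2/p}$. Its spectral norm is at most $M$, so its squared Frobenius norm is at most $Mdq^{1-2/p}$. Hence a rare event cannot be least favorable for many entries at once.

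Several ingredients are borrowed. Coordinatewise clipping follows [14], the penalty is from [15], and the barrier is from [3]. Eigenvalue constraints were combined with this penalty in [16], and our deterministic argument is in the style of [17]. Separating total variance from directional variance is the principle behind sub-Gaussian mean estimation [18]. The lower bounds use rare spikes as in [19], together with the signing theorem of [20].

### A. Notations

The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For an index set $\mathcal A$ with complement $\overline{\mathcal A}$, the matrix $\mathbf X_{\mathcal A}$ agrees with $\mathbf X$ on $\mathcal A$ and vanishes elsewhere. The $m\times m$ matrix of ones is $\mathbf 1_m$, and $\otimes$ is the Kronecker product. We write $\vee$ and $\wedge$ for maximum and minimum. Scalar functions act entrywise. All constants, including those in $\lesssim$ and $\asymp$, depend only on $p$.

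## II. Problem Formulation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, $n\ge2$, be i.i.d. with unknown mean and covariance $\boldsymbol\Sigma^*$. For a moment order $p>2$, a sparsity level $s$ and a failure probability $e^{-t}$, set
$$\theta=1-2/p,\qquad L=\log(ed^2/s),\qquad \delta=L/n,\qquad \eta=t/n .$$
With $N=\lfloor n/2\rfloor$, the vectors $\mathbf y_i=(\mathbf x_{2i-1}-\mathbf x_{2i})/\sqrt2$, $i\le N$, are i.i.d. with mean zero and covariance $\boldsymbol\Sigma^*$.

Let $\psi_\alpha(x)=\operatorname{sgn}(x)(|x|\wedge\alpha)$ be the Huber score. For $q\in(0,1]$, define
$$\mathbf Y^{(q)}=\frac1N\sum_{i=1}^N\psi_\alpha(\mathbf y_i)\psi_\alpha(\mathbf y_i)^\top,\qquad \alpha=q^{-1/p}.$$
Detecting an entry may require heavier clipping than estimating it. Given $\lambda>0$, we therefore use the pilot matrix
$$Y_{kl}=\begin{cases}Y^{(q)}_{kl}&\text{if }|Y^{(q\vee\delta)}_{kl}|>\lambda,\\ Y^{(q\vee\delta)}_{kl}&\text{otherwise.}\end{cases}$$
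It equals $\mathbf Y^{(q)}$ when $q\ge\delta$. The estimator is
$$\widehat{\boldsymbol\Sigma}=\arg\min_{\mathbf 0\prec\boldsymbol\Sigma\preceq M\mathbf I}\Big\{\frac12\|\boldsymbol\Sigma-\mathbf Y\|_F^2-\tau\log\det\boldsymbol\Sigma+\sum_{k,l}\varphi_\lambda(\Sigma_{kl})\Big\}.\tag{1}$$
Here $0<\tau\le1/n$, and $\varphi_\lambda$ is the minimax concave penalty: $\varphi_\lambda(x)=\lambda|x|-x^2/4$ for $|x|\le2\lambda$, and $\varphi_\lambda(x)=\lambda^2$ otherwise. The upper constraint protects the estimator against perturbations of $\mathbf Y$ with small nuclear norm.

## III. Algorithm

Write $\varphi_\lambda(x)=\lambda|x|-\chi(x)$, where $\chi'=\psi_{2\lambda}/2$ is $\frac12$-Lipschitz. The objective in (1) is then $\frac12$-strongly convex. It diverges at singular matrices, so the minimizer exists and is unique. No sequence of convex relaxations is needed.

Forming $\mathbf Y$ takes $O(nd^2)$ operations. The objective is the sum of an entrywise convex function and a spectral convex function. Both have explicit proximal maps, so standard splitting methods apply with one eigendecomposition per iteration. A feasible point with objective gap $\epsilon$ lies within $2\sqrt\epsilon$ of $\widehat{\boldsymbol\Sigma}$ in Frobenius norm. We therefore state the results for the exact minimizer.

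## IV. Theoretical Results

Let $\mathcal S=\{(k,l):\Sigma^*_{kl}\ne0\}$.

**Assumption 1.** *$|\mathcal S|\le s$ and $\|\boldsymbol\Sigma^*\|_2\le M$, where $d\le s\le d^2$ and $1\le M\le d$.*

**Assumption 2.** *$\mathbb E|x_{1k}-\mathbb Ex_{1k}|^p\le1$ for every $k$.*

Other moment bounds are handled by rescaling. Assumption 2 gives $\operatorname{tr}\boldsymbol\Sigma^*\le d$, so $M=d$ imposes nothing. Throughout, we suppose that
$$L\le n,\qquad sL\le Mdn,\qquad 1\le t\le n.\tag{2}$$
The second condition follows from the first when $M=d$. When it is an equality, the minimax squared error without a signal condition already has the trivial order $Md$ (Theorem 11).

The following functions describe the variance of a clipped product, the squared clipping bias and the cost of confidence:
$$v(q)=q^{-(1-2\theta)_+},\qquad g(q)=\min\{sq^{2\theta},Mdq^\theta\},\qquad D(\eta)=\max_{\eta\le q\le1}\frac\eta q\,g(q).$$
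Recall that $\kappa=1\wedge(Md/s)$. For $p\le4$, the ratio $g(q)/q$ is non-increasing. For $p>4$, it increases up to $q=\kappa^{1/\theta}$ and decreases afterwards. Thus
$$D(\eta)=\begin{cases}\min\{s\eta^{2\theta},\ Md\eta^\theta\},&p<4,\\ \min\{s\eta\,\kappa^{(p-4)/(p-2)},\ Md\eta^\theta\},&p\ge4.\end{cases}\tag{3}$$

**Definition 3.** For $q\in[\eta,1]$ and $\lambda>0$, let $\mathcal T=\{(k,l):|\Sigma^*_{kl}|>2\lambda\}$ and
$$r^2=\frac{s\,v(q)}n+g(q)+D(\eta),\qquad \nu^2=\delta\,v(q\vee\delta),\qquad \lambda_0=\nu\vee\frac r{\sqrt s},$$
$$\|\boldsymbol\Delta\|_\star=\|\boldsymbol\Delta\|_F+\frac{\lambda_0}r\|\boldsymbol\Delta_{\overline{\mathcal T}}\|_1+\frac rM\|\boldsymbol\Delta\|_2 .$$
Let $\mathcal E(C)$ be the event that $\langle\mathbf Y-\boldsymbol\Sigma^*,\boldsymbol\Delta\rangle\le Cr\|\boldsymbol\Delta\|_\star$ for all symmetric $\boldsymbol\Delta$.

To treat both losses of [12] together, put
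$$\operatorname{err}=\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_F+s^{-1/2}\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_1 .$$

**Proposition 4.** *Suppose that Assumption 1 holds, $C_1\ge1$ is a constant, and $\lambda\ge2C_1\lambda_0$. On $\mathcal E(C_1)$,*
$$\operatorname{err}\lesssim r+\lambda|\mathcal S\setminus\mathcal T|^{1/2}.$$

The next lemma is the key estimate. Let $\mathbf z=\psi_\alpha(\mathbf y_1)$ with $\alpha=q^{-1/p}$, and let $\mathbf B=\mathbb E\mathbf z\mathbf z^\top-\boldsymbol\Sigma^*$. The seminorm
$$\mathcal N(\boldsymbol\Delta)=|\langle\mathbf B,\boldsymbol\Delta\rangle|+\eta\|\mathbf z^\top\boldsymbol\Delta\mathbf z\|_{L^\infty}+\sqrt\eta\,\|\mathbf z^\top\boldsymbol\Delta\mathbf z\|_{L^2}$$
collects the bias, the range and the second moment of a clipped quadratic form.

**Lemma 5.** *Suppose that Assumptions 1 and 2 hold and $q\in[\eta,1]$. Then*

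(a) *$\mathcal N(\boldsymbol\Delta)\lesssim q^{\theta\wedge1/2}\|\boldsymbol\Delta\|_1$ for every $\boldsymbol\Delta$;*

(b) *$\mathcal N(\boldsymbol\Delta)\lesssim r\|\boldsymbol\Delta\|_\star$ for every symmetric $\boldsymbol\Delta$.*

**Proposition 6.** *Suppose that Assumptions 1 and 2 hold. There is a constant $C_1\ge1$ such that $\Pr\{\mathcal E(C_1)\}\ge1-e^{-t}$ whenever $q\in[\eta,1]$ and $\lambda\ge2C_1\lambda_0$.*

*Remark 7.* From now on, take $\lambda=2C_1\lambda_0$ and put $C_*=5C_1$. If $\lambda_0=r/\sqrt s$, the last term in Proposition 4 is $O(r)$. Otherwise $2\lambda<C_*\nu$. In either case, with probability at least $1-e^{-t}$,
$$\operatorname{err}^2\lesssim r^2+\nu^2\,\big|\{(k,l):0<|\Sigma^*_{kl}|<C_*\nu\}\big|.\tag{4}$$
This inequality needs no signal condition. It remains to choose $q$.

**Definition 8.** For $0<x\le\delta$ and $p\ge4$, let $\Phi(x)=sx$ and $Q(x)=x$. For $p<4$, let
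$$\Phi(x)=\min\Big\{sx^{2\theta},\ Md\Big(\frac{sx}{Md}\Big)^{p/2-1}\Big\},\qquad Q(x)=x\vee\Big(\frac{sx}{Md}\Big)^{p/2}.$$
The oracle rate and the critical signal strength are given by
$$r_{\rm ora}^2=\Phi(1/n)+D(t/n),\qquad a_*^2=\min\Big\{\delta^{2\theta\wedge1},\ \frac{L\,\Phi(1/n)}s\Big\}.$$

**Theorem 9.** *Suppose that Assumptions 1 and 2 and condition (2) hold, and that every nonzero entry of $\boldsymbol\Sigma^*$ has magnitude at least $C_*a_*$. Take $q=Q(1/n)\vee\eta$. Then, with probability at least $1-e^{-t}$,*
$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_F\lesssim r_{\rm ora},\qquad \|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_1\lesssim\sqrt s\,r_{\rm ora}.$$

*Remark 10.* The signal condition does not involve $t$. In the setting $p=4(1+\gamma)$ of [12], we have $a_*=\sqrt{L/n}$ and
$$r_{\rm ora}^2\le\frac sn\Big\{1+t\,\kappa^{2\gamma/(1+2\gamma)}\Big\}.$$
With $M=d$, the factor $\beta$ of [12] becomes $\sqrt{\log\beta}$, the value $\gamma=0$ is allowed, and $n\ge L$ suffices. For general $M$, (3) shows that the rate remains $\sqrt{s/n}$ for all
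$$t\le t_*:=\max\Big\{\kappa^{-\frac{p-4}{p-2}},\ n\Big(\frac s{Mdn}\Big)^{\frac p{p-2}}\Big\}.$$
For $t\ge t_*$, we have $D(t/n)\ge(t/t_*)^\theta s/n$. By the next theorem, no estimator extends this range by more than a constant factor.

Let $\mathcal P(a)$ be the class of distributions that satisfy Assumptions 1 and 2 and whose nonzero covariances have magnitude at least $a$. The minimax squared error at level $e^{-t}$ is
$$\mathcal R(a,t)=\inf\Big\{R:\ \text{some estimator }\widetilde{\boldsymbol\Sigma}\text{ has }\sup_{\mathcal P(a)}\Pr\{\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_F^2>R\}\le e^{-t}\Big\}.$$
The cost of not knowing the support is
$$\Psi(a)=\begin{cases}0,&a>\delta^{\theta\wedge1/2},\\ \Phi(\delta),&a\le\delta^{1/2},\ p\ge4,\\ \min\{\Phi(\delta),\ Md(\delta/a^2)^{(p-2)/(4-p)}\},&a\le\delta^{\theta},\ p<4,\end{cases}$$
with $\Psi(0)=\Phi(\delta)$.

**Theorem 11.** *For every $p>2$ there are constants $c,C>0$ with the following property. If (2) holds, $2d\le s\le d^2$, $1\le M\le d$, $t\ge2$ and $0\le a\le c\sqrt\kappa$, then*
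$$r_{\rm ora}^2+\Psi(Ca)\ \lesssim\ \mathcal R(a,t)\ \lesssim\ r_{\rm ora}^2+\Psi(a/C).$$
*The upper bound is attained by (1) for a suitable $q$. The lower bound holds over positive definite matrices, and its term $r_{\rm ora}^2$ remains even if the support is known.*

The restriction on $a$ loses only a constant. Indeed, a covariance matrix in the class with exactly $s$ nonzero entries satisfies $sa^2\le\|\boldsymbol\Sigma^*\|_F^2\le s\wedge Md$.

Theorem 11 also shows that the order of $a_*$ is necessary at fixed confidence: if $L\to\infty$ and $a=o(a_*)$, then $\Psi(Ca)/\Phi(1/n)\to\infty$. At the other extreme, $\mathcal R(0,t)\asymp\Phi(L/n)+D(t/n)$. For bounded $M$ and $t$, the squared error per row therefore vanishes exactly when $sL/(dn)\to0$, whatever the value of $p>2$.

## V. Conclusions

We have determined the oracle rate for sparse covariance estimation under coordinate moments of any order $p>2$, together with its dependence on confidence and the signal strength it requires. One convex program attains all the rates. The gains due to the spectrum occur when the average row sparsity $s/d$ exceeds $M$. The constants are not optimized, and the tuning uses $t$ and the parameters of the class. Adaptation to these parameters is not addressed here.

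## Appendix A: Proofs of Statistical Theory

Besides Bernstein's inequality, we use three published results.

**(F1)** [21] Let $X_1,\dots,X_N$ be i.i.d., and let $\mathcal F$ be a separable class of functions with $|f|\le U$ and $\mathbb Ef^2\le V$. Put $Z=\sup_{f}N^{-1}\sum_i\{f(X_i)-\mathbb Ef\}$. With probability at least $1-e^{-x}$, we have $Z\le2\mathbb EZ+C(\sqrt{Vx/N}+Ux/N)$.

**(F2)** [20] The edges of any bipartite graph of maximum degree $k_0$ can be signed so that the signed adjacency matrix has spectral norm at most $2\sqrt{k_0}$.

**(F3)** [22, Ch. 2] If two laws have Kullback–Leibler divergence at most $K$, every test errs with probability at least $e^{-K}/4$ under one of them. If $m$ laws each have divergence at most $K$ from a common law, every test errs with probability at least $1-(K+\log2)/\log m$ under one of them.

The next two lemmata supply the matrices for the lower bounds.

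**Lemma 12.** *Let $h\ge128$ and $k_0,J\ge1$ be integers, and put $T=Jk_0^2h$. There are at least $h^{T/4}$ symmetric matrices $\mathbf A$ with entries in $\{0,\pm1\}$ such that:*

(a) *each is block diagonal with $J$ blocks of size $2hk_0$, has zero diagonal, and has $k_0$ nonzero entries per row;*

(b) *$\|\mathbf A\|_2\le2\sqrt{k_0}$ and $\|\mathbf A\|_F^2=2T$;*

(c) *distinct members satisfy $\|\mathbf A-\mathbf A'\|_F^2\ge2T$.*

*Proof:* In each block, take the bipartite graph whose biadjacency matrix is a $k_0\times k_0$ array of independent uniform $h\times h$ permutation matrices. The whole graph is $k_0$-regular and has $T$ edges.

A uniform permutation contains $j$ prescribed edges with probability at most $(h-j)!/h!\le(h!)^{-j/h}\le(e/h)^j$. The random graph therefore shares at least $T/2$ edges with a fixed realization with probability at most
$$2^T(e/h)^{T/2}\le h^{-T/4}.$$
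Hence a maximal family of realizations that pairwise share fewer than $T/2$ edges has at least $h^{T/4}$ members. Sign each member by (F2). Two members differ in more than $T$ edges, which gives (c). ∎

**Lemma 13.** *Let $b\le s/d$ be a positive integer, and let $\Gamma$ be a set of at most four reals. There is a matrix $\mathbf G_0\succ\mathbf 0$, consisting of $\lfloor d/b\rfloor$ diagonal blocks of size $b$ followed by an identity matrix, with diagonal at most $100$ and $\|\mathbf G_0\|_2\le100M$, such that*
$$|[\mathbf G_0]_{kl}+\gamma|\ge\sqrt\kappa/4$$
*for every $\gamma\in\Gamma$ and every $(k,l)$ inside one of these blocks.*

*Proof:* Let $m_0=\lfloor M\wedge b\rfloor$, and let $b'$ be a power of two in $[b/m_0,2b/m_0)$. Then $b'\le4/\kappa$. Let $\mathbf H$ be the symmetric Sylvester–Hadamard matrix of order $b'$, and let $\mathbf F$ be the leading $b\times b$ submatrix of
$$\mathbf I+(2\mathbf I+\mathbf H/\sqrt{b'})\otimes\mathbf 1_{m_0}.$$
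We have $\mathbf I\preceq\mathbf F\preceq4M\mathbf I$, and the diagonal of $\mathbf F$ is at most $4$. Its entries take at most six values $f$, each with $|f|\ge\sqrt\kappa/2$.

For each of the at most $24$ pairs $(f,\gamma)$, at most one integer $j$ satisfies $|jf+\gamma|<|f|/2$. Some $j\in\{1,\dots,25\}$ thus satisfies none of these inequalities. Use $j\mathbf F$ for every block. ∎

### A. Proof of Proposition 4

*Proof:* Let $\boldsymbol\Delta=\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*$ and $w=|\mathcal S\setminus\mathcal T|$. The direction $-\boldsymbol\Delta$ is feasible at $\widehat{\boldsymbol\Sigma}$. Optimality and the convexity of $\|\cdot\|_1$ give
$$\langle\widehat{\boldsymbol\Sigma}-\mathbf Y-\chi'(\widehat{\boldsymbol\Sigma})-\tau\widehat{\boldsymbol\Sigma}^{-1},\boldsymbol\Delta\rangle+\lambda(\|\widehat{\boldsymbol\Sigma}\|_1-\|\boldsymbol\Sigma^*\|_1)\le0.$$
Here $\langle\widehat{\boldsymbol\Sigma}^{-1},\boldsymbol\Delta\rangle\le d$ and $\langle\chi'(\widehat{\boldsymbol\Sigma})-\chi'(\boldsymbol\Sigma^*),\boldsymbol\Delta\rangle\le\frac12\|\boldsymbol\Delta\|_F^2$. Moreover, the quantity
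$$\lambda(|\widehat\Sigma_{kl}|-|\Sigma^*_{kl}|)-\chi'(\Sigma^*_{kl})\Delta_{kl}$$
equals $\lambda|\Delta_{kl}|$ off $\mathcal S$, is nonnegative on $\mathcal T$, and is at least $-\lambda|\Delta_{kl}|$ on $\mathcal S\setminus\mathcal T$. Therefore
$$\tfrac12\|\boldsymbol\Delta\|_F^2+\lambda\|\boldsymbol\Delta_{\overline{\mathcal T}}\|_1\le\langle\mathbf Y-\boldsymbol\Sigma^*,\boldsymbol\Delta\rangle+2\lambda\sqrt w\|\boldsymbol\Delta\|_F+\tau d.$$
Both $\widehat{\boldsymbol\Sigma}$ and $\boldsymbol\Sigma^*$ lie between $\mathbf 0$ and $M\mathbf I$, so $\|\boldsymbol\Delta\|_2\le M$. Also $\tau d\le s/n\le r^2$. On $\mathcal E(C_1)$ we obtain
$$\tfrac12\|\boldsymbol\Delta\|_F^2+\tfrac\lambda2\|\boldsymbol\Delta_{\overline{\mathcal T}}\|_1\le(C_1r+2\lambda\sqrt w)\|\boldsymbol\Delta\|_F+(C_1+1)r^2.$$
Thus $\|\boldsymbol\Delta\|_F^2+\lambda\|\boldsymbol\Delta_{\overline{\mathcal T}}\|_1\lesssim r^2+\lambda^2w$. The bound on $\|\boldsymbol\Delta\|_1$ follows from $\|\boldsymbol\Delta_{\mathcal T}\|_1\le\sqrt s\|\boldsymbol\Delta\|_F$, $\lambda\ge r/\sqrt s$ and $w\le s$. ∎

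### B. Proof of Lemma 5

*Proof:* Write $\mathbf y=\mathbf y_1$, $\mathbf u=\mathbf y-\mathbf z$ and $\mu_{kl}=|y_k|\vee|y_l|$, so that $\mathbb E\mu_{kl}^p\lesssim1$. The products $y_ky_l$ and $z_kz_l$ agree unless $\mu_{kl}>\alpha$, and $\mathbb E[\mu_{kl}^2;\mu_{kl}>\alpha]\lesssim\alpha^{2-p}=q^\theta$. Also $\mathbb Ez_k^4\lesssim\alpha^{(4-p)_+}=v(q)$. Hence
$$\|\mathbf B\|_\infty\lesssim q^\theta,\quad \mathbb E\|\mathbf u\|^2\lesssim dq^\theta,\quad |z_kz_l|\le q^{\theta-1},\quad \mathbb Ez_k^2z_l^2\lesssim v(q).\tag{5}$$
Since $\eta\le q$, the first two terms of $\mathcal N(\boldsymbol\Delta)$ are $O(q^\theta\|\boldsymbol\Delta\|_1)$. By Minkowski's inequality, the third is $O(\sqrt{\eta v(q)}\|\boldsymbol\Delta\|_1)$. As $qv(q)=q^{2\theta\wedge1}$, part (a) follows.

For (b), let $\|\boldsymbol\Delta\|_\star\le1$. Since $\lambda_0\ge r/\sqrt s$,
$$\|\boldsymbol\Delta\|_F\le1,\qquad\|\boldsymbol\Delta\|_1\le\sqrt s,\qquad\|\boldsymbol\Delta\|_2\le M/r.$$
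In addition, $\mathbb E\|\boldsymbol\Delta\mathbf y\|^2=\operatorname{tr}(\boldsymbol\Delta\boldsymbol\Sigma^*\boldsymbol\Delta)\le M$.

*Case 1: $g(q)=Mdq^\theta$.* Then $Mdq^\theta\le r^2$. From $\mathbf B=\mathbb E(\mathbf u\mathbf u^\top-\mathbf y\mathbf u^\top-\mathbf u\mathbf y^\top)$ we get
$$|\langle\mathbf B,\boldsymbol\Delta\rangle|\le\frac Mr\mathbb E\|\mathbf u\|^2+2\sqrt{M\,\mathbb E\|\mathbf u\|^2}\lesssim r.$$
Since $\eta\|\mathbf z\|^2\le dq^\theta$, we also have $\eta|\mathbf z^\top\boldsymbol\Delta\mathbf z|\le Mdq^\theta/r\le r$, and
$$\eta\,\mathbb E(\mathbf z^\top\boldsymbol\Delta\mathbf z)^2\le dq^\theta\,\mathbb E\|\boldsymbol\Delta\mathbf z\|^2\le2dq^\theta\Big(M+\frac{M^2}{r^2}\mathbb E\|\mathbf u\|^2\Big)\lesssim r^2.$$

*Case 2: $g(q)=sq^{2\theta}$.* The first two terms of $\mathcal N(\boldsymbol\Delta)$ are $O(\sqrt s\,q^\theta)=O(r)$. For $p\le4$, so is the third, by (a).

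Let $p>4$ and $q_0=\kappa^{1/\theta}$. In this case $\eta\le q\le q_0$, so $D(\eta)\ge\eta sq_0^{2\theta-1}$. It suffices to prove
$$\mathbb E(\mathbf z^\top\boldsymbol\Delta\mathbf z)^2\lesssim sq_0^{2\theta-1}.\tag{6}$$
If $q_0=1$, this follows from (5). Otherwise $Md=sq_0^\theta$, and we compare with a form in which only one factor is clipped. Let $\alpha_0=q_0^{-1/p}\le\alpha$ and $\mathbf z^0=\psi_{\alpha_0}(\mathbf y)$. Then
$$\mathbb E(\mathbf y^\top\boldsymbol\Delta\mathbf z^0)^2\le d\alpha_0^2\,\mathbb E\|\boldsymbol\Delta\mathbf y\|^2\le Mdq_0^{\theta-1}=sq_0^{2\theta-1}.$$
The difference $z_kz_l-y_kz_l^0$ is at most $2\mu_{kl}^2$ in magnitude and vanishes unless $\mu_{kl}>\alpha_0$. Its second moment is thus $O(\alpha_0^{4-p})=O(q_0^{2\theta-1})$. Minkowski's inequality and $\|\boldsymbol\Delta\|_1\le\sqrt s$ now give (6). ∎

### C. Proof of Proposition 6

*Proof:* Let $q'=q\vee\delta$, $\mathbf W=\mathbf Y^{(q)}-\mathbb E\mathbf Y^{(q)}$ and $\mathbf W'=\mathbf Y^{(q')}-\mathbb E\mathbf Y^{(q')}$. No constant below depends on $C_1$, which is chosen last.

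*Step 1: exceptional entries.* By (5) and Bernstein's inequality, for $x>0$,
$$\Pr\big\{|W_{kl}|>C\big(\sqrt{v(q)x/n}+q^{\theta-1}x/n\big)\big\}\le2e^{-x},$$
and likewise for $W'_{kl}$ with $q'$ in place of $q$. Since $q'\ge q\ge1/n$, both entries have $L^4$ norm $O(\sqrt{v(q)/n})$.

Since $q'\ge\delta$, we have $(q')^{\theta-1}\delta\le\nu$. Taking $x=7L$ gives a constant $C_2\ge1$ such that each index belongs to
$$\mathcal B=\{(k,l):|W'_{kl}|>C_2\nu\}$$
with probability at most $e^{-6L}$. Put $\zeta^2=\|\mathbf W_{\mathcal B}\|_F^2+\|\mathbf W'_{\mathcal B}\|_F^2$. By Cauchy–Schwarz and $d^2\le se^L$,
$$\mathbb E\zeta^2\lesssim d^2e^{-3L}v(q)/n\le e^{-2L}r^2.\tag{7}$$
We also have $\mathbb E\|\mathbf W_{\mathcal S}\|_F^2\lesssim sv(q)/n\le r^2$.

*Step 2: a uniform bound.* If $q\ge\delta$, let $\mathfrak A$ contain only the full index set. If $q<\delta$, let $\mathfrak A$ consist of all sets $\mathcal A$ with $\mathcal T\subseteq\mathcal A\subseteq\mathcal S$. Define
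$$Z=\sup\{\langle\mathbf W,\boldsymbol\Delta_{\mathcal A}\rangle:\ \mathcal A\in\mathfrak A,\ \boldsymbol\Delta=\boldsymbol\Delta^\top,\ \|\boldsymbol\Delta\|_\star\le1\}.$$
Splitting the indices into $\mathcal S$, $\mathcal B\setminus\mathcal S$ and the rest gives $Z\le\|\mathbf W_{\mathcal S}\|_F+\zeta+C_2r$ when $q\ge\delta$. When $q<\delta$, simply $Z\le\|\mathbf W_{\mathcal S}\|_F$. In both cases $\mathbb EZ\lesssim r$.

Every matrix in the supremum satisfies $\mathcal N(\boldsymbol\Delta_{\mathcal A})\lesssim r$. For $q\ge\delta$, this is Lemma 5(b). For $q<\delta$, we have $q^{\theta\wedge1/2}\le\delta^{\theta\wedge1/2}=\nu$, so Lemma 5 gives
$$\mathcal N(\boldsymbol\Delta_{\mathcal A})\le\mathcal N(\boldsymbol\Delta)+\mathcal N(\boldsymbol\Delta_{\overline{\mathcal A}})\lesssim r+\nu\|\boldsymbol\Delta_{\overline{\mathcal T}}\|_1\le2r.$$
Apply (F1) with $x=2t$ to the functions $\mathbf z^\top\boldsymbol\Delta_{\mathcal A}\mathbf z$, and add the bias. With probability at least $1-e^{-2t}$,
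$$\langle\mathbf Y^{(q)}-\boldsymbol\Sigma^*,\boldsymbol\Delta_{\mathcal A}\rangle\lesssim r\|\boldsymbol\Delta\|_\star\quad\text{for all }\mathcal A\in\mathfrak A\text{ and symmetric }\boldsymbol\Delta.\tag{8}$$
This proves the proposition when $q\ge\delta$.

*Step 3: the case $q<\delta$.* Now $t<L$. By (7) and Markov's inequality, $\zeta\lesssim r$ with probability at least $1-e^{-2t}$.

Both clipped matrices have entrywise bias $O(\delta^\theta)=O(\nu)$. Off $\mathcal B$, it follows that $|Y^{(\delta)}_{kl}-\Sigma^*_{kl}|\le C_3\nu$, which is at most $\lambda$ if $C_1\ge C_3$. Let
$$\widehat{\mathcal S}=\{(k,l):|Y_{kl}^{(\delta)}|>\lambda\},\qquad\mathcal A=(\widehat{\mathcal S}\cap\mathcal S)\cup\mathcal T\in\mathfrak A.$$
These two sets agree off $\mathcal B$. Consider
$$\mathbf R=\mathbf Y-\boldsymbol\Sigma^*-(\mathbf Y^{(q)}-\boldsymbol\Sigma^*)_{\mathcal A}.$$
Off $\mathcal B$, its entries vanish on $\mathcal A\supseteq\mathcal T$ and are at most $C_3\nu$ in magnitude elsewhere. On $\mathcal B$, we have $\nu\le|W'_{kl}|$, so $|R_{kl}|\lesssim|W_{kl}|+|W'_{kl}|$. Thus
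$$\langle\mathbf R,\boldsymbol\Delta\rangle\lesssim\zeta\|\boldsymbol\Delta\|_F+\nu\|\boldsymbol\Delta_{\overline{\mathcal T}}\|_1\lesssim r\|\boldsymbol\Delta\|_\star.$$
Add (8), which is uniform over $\mathfrak A$, and choose $C_1$ large enough. The total failure probability is at most $2e^{-2t}\le e^{-t}$. ∎

### D. Proof of Theorem 9

*Proof:* For $0<x\le\delta$, condition (2) gives $Q(x)\le1$. We claim that
$$g(Q(x))\le sx\,v(Q(x))=\Phi(x).\tag{9}$$
For $p\ge4$ this is immediate. For $p<4$, put $\tilde q=\{sx/(Md)\}^{p/2}$. Then $sxv(x)=sx^{2\theta}\ge g(x)$ and $sxv(\tilde q)=Md\tilde q^{\,\theta}\ge g(\tilde q)$. These are the two terms in $\Phi(x)$. Since $v$ is decreasing and $Q(x)=x\vee\tilde q$, (9) follows.

Replacing $q$ by $q\vee\eta$ does not increase $v(q)$, and it increases $g(q)$ by at most $g(\eta)\le D(\eta)$. For $q=Q(1/n)\vee\eta$, we therefore have $r\lesssim r_{\rm ora}$ and
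$$\nu^2\le\min\{\delta v(\delta),\ \delta v(Q(1/n))\}=a_*^2.$$
The set in (4) is empty, and the theorem follows. ∎

### E. Proof of Theorem 11

*Proof:* For $p<4$, put $q_a=(\delta/a^2)^{1/(1-2\theta)}$, which is infinite when $a=0$. For $a>0$ it satisfies $\delta q_a^{2\theta-1}=a^2$. If $a\le\delta^\theta$, then $q_a\ge\delta$ and $\Psi(a)=\min\{\Phi(\delta),Mdq_a^\theta\}$. Since $\Psi$ is non-increasing, we may prove the two bounds with different constants $C$.

*Upper bound.* Let $a'=a/C_*$. If $a'>\delta^{\theta\wedge1/2}$, apply Theorem 9. Otherwise take $q=Q(\delta)\vee\eta$. By (4) and (9), $\operatorname{err}^2\lesssim\Phi(\delta)+D(\eta)$.

This suffices unless $p<4$ and $Mdq_{a'}^\theta<\Phi(\delta)$. In that case $q_{a'}<1$, and we take $q=q_{a'}\vee Q(1/n)\vee\eta$. Then $\nu\le a'$, so the set in (4) is empty. Also $r^2\lesssim r_{\rm ora}^2+Mdq_{a'}^\theta$, as required.

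*A family for the lower bounds.* For $q\in(0,1]$ and $\pi\le q$, let
$$\mathbf x=\sqrt{c_0}\,\big(\boldsymbol\xi_0+q^{-1/p}\omega\,\boldsymbol\xi_1\big),$$
where $\boldsymbol\xi_0\sim N(\mathbf 0,\mathbf G_0)$, $\boldsymbol\xi_1\sim N(\mathbf 0,\mathbf G_1)$ and $\omega\sim\text{Bernoulli}(\pi)$ are independent. Its covariance is
$$c_0(\mathbf G_0+\pi q^{\theta-1}\mathbf G_1).\tag{10}$$
Below, $\mathbf G_0$ is either $\mathbf I$ or a matrix from Lemma 13. The matrix $\mathbf G_1$ is padded with zeros to size $d$, has diagonal at most one, and satisfies $q^\theta\|\mathbf G_1\|_2\le2M$. For a small constant $c_0$, Assumption 2 holds, and (10) is positive definite with spectral norm at most $M$. We take $c=c_0/4$ in the theorem.

Suppose that a family of such laws has covariances at pairwise squared distance at least $R$, and that every test errs with probability above $e^{-t}$ under some member. Minimum-distance testing then gives $\mathcal R(a,t)\ge R/4$. We construct one family for each term.

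*(i) The term $D(\eta)$.* Fix $q\in[\eta,1]$ and let $m=\lfloor(s/d)\wedge Mq^{-\theta}\rfloor$. Let $\mathbf G_1$ have $\lfloor d/m\rfloor$ diagonal blocks $\mathbf 1_m$, and take
$$\pi_0=q/2,\qquad\pi_1=q/2+\sqrt{q\eta}/4.$$
Choose $\mathbf G_0$ by Lemma 13 with $b=m$ and $\Gamma=\{\pi_0q^{\theta-1},\pi_1q^{\theta-1}\}$. Both laws belong to $\mathcal P(a)$, and their covariances have the same support.

The divergence between the two samples is at most $n(\pi_1-\pi_0)^2/\{\pi_0(1-\pi_0)\}\le t/4$. By (F3), the testing error is at least $e^{-t/4}/4$, which exceeds $e^{-t}$ for $t\ge2$. The squared distance between the covariances is of order
$$q\eta\,q^{2\theta-2}dm\asymp(\eta/q)g(q).$$
Maximizing over $q$ gives $\mathcal R(a,t)\gtrsim D(\eta)$.

*(ii) A packing.* Let $h\ge128$ be an integer, and let $\bar k\ge1$ satisfy $2h\bar k\le d$. Let $0<x\le q\le1$ with $nx\le2\log h$. Put
$$m=\lfloor\bar k\wedge Mq^{-\theta}\rfloor,\quad k_0=\Big\lfloor\frac{\bar k}m\wedge\frac qx\Big\rfloor,\quad J=\Big\lfloor\frac d{2hk_0m}\Big\rfloor,\quad\rho^2=\frac x{32q}.$$
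Then $\frac14\min\{\bar k,Mq^{1-\theta}/x\}\le mk_0\le\bar k$. For each $\mathbf A$ from Lemma 12, take $\pi=q$ and
$$\mathbf G_1=(\mathbf I+\rho\mathbf A)\otimes\mathbf 1_m.$$
This is admissible because $\|\rho\mathbf A\|_2\le2\rho\sqrt{k_0}\le1/2$.

Since $y-\log(1+y)\le y^2$ for $|y|\le1/2$, the divergence of $N(\mathbf 0,\mathbf I+\rho\mathbf A)$ from $N(\mathbf 0,\mathbf I)$ is at most $\rho^2T$. An observation is a function of $(\boldsymbol\xi_0,\omega,\omega\boldsymbol\xi_1)$. The divergence of the sample from the one with $\mathbf A=\mathbf 0$ is therefore at most
$$nq\rho^2T\le(T/16)\log h.$$
There are at least $h^{T/4}$ laws, so the testing error is at least $1/2$ by (F3). As $2Tm^2\ge dk_0m/2$, the pairwise squared distances are at least
$$2c_0^2q^{2\theta}\rho^2Tm^2\gtrsim\min\{d\bar k\,xq^{2\theta-1},\ Mdq^\theta\}.\tag{11}$$
When $d\bar k\asymp s$ and $x\le\delta$, the right side is of order $\Phi(x)$ for a suitable $q$. For $p\ge4$, take $q=1$ and use (2). For $p<4$, take $q=Q(x)$ and use (9) together with $MdQ(x)^\theta\ge\Phi(x)$. It remains to choose $\mathbf G_0$ so that the laws belong to $\mathcal P(a)$.

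*(iii) The term $\Phi(1/n)$.* If $s<256d$, then $g(q)\gtrsim sq^{2\theta}$. Hence $D(\eta)\gtrsim s\eta^{2\theta\wedge1}\ge\Phi(1/n)$, and (i) suffices.

Otherwise apply (ii) with $h=128$, $\bar k=s/(256d)$ and $x=1/n$. Choose $\mathbf G_0$ by Lemma 13 with $b=2hk_0m\le s/d$ and $\Gamma=\{0,q^\theta,\pm\rho q^\theta\}$. All the laws belong to $\mathcal P(a)$, and their covariances have the same support. By (11), $\mathcal R(a,t)\gtrsim\Phi(1/n)$. Together with (i), this proves the lower bound $r_{\rm ora}^2$ even when the support is known.

*(iv) The term $\Psi(Ca)$.* If $d^2/s<128$, then $L<6$ and $\Psi\le\Phi(\delta)\le6\Phi(1/n)$, so (iii) suffices. Otherwise let $C=\sqrt{32}/c_0$. We may assume that $Ca\le\delta^{\theta\wedge1/2}$.

Apply (ii) with $h=\lfloor d^2/s\rfloor$, $\bar k=s/(2d)$, $x=\delta$ and $\mathbf G_0=\mathbf I$. Each row of (10) has at most $m(k_0+1)\le s/d$ nonzero entries. Each of them has magnitude at least
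$$c_0\rho q^\theta=C^{-1}\sqrt{\delta q^{2\theta-1}}.$$
Take $q=1$ if $p\ge4$, and $q=Q(\delta)\wedge q_{Ca}\ge\delta$ if $p<4$. In both cases this magnitude is at least $a$, so the laws belong to $\mathcal P(a)$.

For $p\ge4$, the right side of (11) is of order $\Phi(\delta)$. For $p<4$, it is at least a constant times $\min\{\Phi(\delta),Mdq_{Ca}^\theta\}$. Hence $\mathcal R(a,t)\gtrsim\Psi(Ca)$. Combining (i), (iii) and (iv) completes the proof. ∎
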